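# A Short Proof of the Semiconvexity Characterization of Prox-regular Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonempty closed subset $S$ of a real Hilbert space is $r$-prox-regular if and only if, for each $s\in\,]0,r[$, its distance function is $(r-s)^{-1}$-semiconvex on the convex subsets of the open $s$-enlargement of $S$. Local semiconvexity on the open $r$-enlargement is also equivalent. We give a short, self-contained proof of this theorem of Balashov and of Nacry and Thibault. Both directions come from one elementary inequality for the norm. The only other ingredient is the classical density of points having a nearest point, whose proof is included.

**Keywords** Prox-regular set · Distance function · Semiconvexity · Nearest point

**Mathematics Subject Classification (2010)** 49J52 · 49J53

## 1 Introduction

Prox-regular sets, known in finite dimensions as sets of positive reach [7], occur in geometry, optimization and the study of sweeping processes. Much of their Hilbert space theory is expressed through the distance function (see [3, 4, 12]).

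Balashov [1] characterized these sets by the semiconvexity of that function. Nacry and Thibault gave another proof in [11, Theorem 4], and it is their statement that we prove here. They obtain semiconvexity from the prox-regularity of enlargements, a covering of the complement by balls, and the semiconcavity of the distance to a union of balls. For the converse they invoke the theorem that $r$-prox-regularity is equivalent to proximal subdifferentiability of the distance on the open $r$-enlargement (see [3, 4]). On Riemannian manifolds, Kapovitch and Lytchak [9, Propositions 1.1 and 1.3] prove a qualitative version by means of $C^{1,1}$ regularity and gradient curves.

Our proof starts from the definition of prox-regularity. It uses no derivative or subdifferential, no continuity of the metric projection, and no other characterization of prox-regular sets. Its main step is Proposition 2: a single second difference of the distance, taken in the direction of a competing point of the set, shows that a normal segment can be prolonged.

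Section 2 contains the definitions and the density lemma. Section 3 gives two estimates along a normal ray. The theorem is deduced in Section 4, together with two consequences.

## 2 Notation and Preliminaries

We fix a real Hilbert space $\mathcal H$ and a nonempty closed set $S\subset\mathcal H$. We write $d(x):=\inf_{q\in S}\|x-q\|$, which is a $1$-Lipschitz function of $x$, and $\operatorname{Proj}_S(x):=\{p\in S:\|x-p\|=d(x)\}$. For $r\in\,]0,+\infty]$ we put
$$U_r(S):=\{d<r\},\qquad \operatorname{Tube}_r(S):=U_r(S)\setminus S,$$
and we agree that $1/\infty=0$.

For a unit vector $v$, a real $\rho>0$ and $w\in\mathcal H$, the inequality $2\rho a\le\rho^2+a^2$ with $a=\|\rho v-w\|$ gives
$$\|\rho v-w\|\le \rho-\langle v,w\rangle+\frac{\|w\|^2}{2\rho}.\tag{1}$$

### 2.1 Semiconvexity

Given a real $\sigma\ge0$, a real function $f$ is *$\sigma$-semiconvex* on a convex set $V$ when
$$f(\lambda y+(1-\lambda)z)\le\lambda f(y)+(1-\lambda)f(z)+\frac\sigma2\lambda(1-\lambda)\|y-z\|^2\tag{2}$$
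for all $y,z\in V$ and $\lambda\in\,]0,1[$. This property is called $\sigma$-linear semiconvexity in [11]. The function is *locally semiconvex* on an open set when each point of that set has a convex neighborhood on which (2) holds for some $\sigma$.

### 2.2 Prox-regular Sets

A vector $\zeta$ is a *proximal normal* to $S$ at $p\in S$ if $p\in\operatorname{Proj}_S(p+t\zeta)$ for some real $t>0$.

**Definition 1** For $r\in\,]0,+\infty]$, the set $S$ is *$r$-prox-regular* if $p\in\operatorname{Proj}_S(p+t\zeta)$ whenever $p\in S$, $\zeta$ is a proximal normal at $p$ with $\|\zeta\|\le1$, and $t\in\,]0,r]$ is real.

For $p\in S$ and a unit vector $v$, set
$$I(p,v):=\{t\ge0: p\in\operatorname{Proj}_S(p+tv)\}=\{t\ge0:d(p+tv)=t\}.$$
This set is closed and contains $0$. It is an interval, since $t\in I(p,v)$ and $0\le t'\le t$ give $t'\ge d(p+t'v)\ge t-(t-t')=t'$. After normalizing $\zeta$, Definition 1 therefore reads:
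$$\text{for every }p\in S\text{ and every unit }v,\quad I(p,v)=\{0\}\ \text{ or }\ \sup I(p,v)\ge r.\tag{3}$$

### 2.3 Points Having a Nearest Point

The following fact is due to Stechkin [13] and Edelstein [6], and is obvious in finite dimensions. We prove it by a standard kind of iteration (compare [2]).

**Lemma 1** *The points $x$ with $\operatorname{Proj}_S(x)\neq\emptyset$ are dense in $\mathcal H$.*

*Proof* Take $x_0\in\mathcal H$ and $\eta\in\,]0,1/2]$, and put $t_n:=2^{-n}\eta$. Choose successively $p_n\in S$ and $x_{n+1}$ with
$$\|x_n-p_n\|^2\le d^2(x_n)+t_n^2,\qquad x_{n+1}:=(1-t_n)x_n+t_np_n.$$
The function $g(u):=\|u-p_{n+1}\|^2-\|u-p_n\|^2$ is affine, with $g(x_{n+1})\le t_{n+1}^2$ and $g(x_n)\ge-t_n^2$. Hence
$$t_n\|p_{n+1}-p_n\|^2=t_ng(p_n)=g(x_{n+1})-(1-t_n)g(x_n)\le2t_n^2.$$
As $\sum\sqrt{t_n}<\infty$, the sequence $(p_n)$ converges to some $p\in S$.

Next, $d(x_{n+1})\le\|x_{n+1}-p_n\|\le\|x_n-p_n\|$, so by induction $\|x_n-p_n\|^2\le d^2(x_0)+\sum_k t_k^2\le d^2(x_0)+1$. Thus $\|x_{n+1}-x_n\|\le t_n(d(x_0)+1)$, and $(x_n)$ converges to a point $x$ within $2\eta(d(x_0)+1)$ of $x_0$. In the limit $\|x-p\|\le d(x)$, so $p\in\operatorname{Proj}_S(x)$. Since $\eta$ can be arbitrarily small, the lemma follows. $\square$

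## 3 Distance Function along a Normal Ray

No regularity of $S$ is assumed in this section. We first bound $d$ from below near $x$ by comparison with a point farther along the ray. This is the comparison used by Kapovitch and Lytchak in the proof of [9, Proposition 4.1].

**Proposition 1** *Suppose that $d(x+\rho v)=d(x)+\rho$ for a point $x$, a unit vector $v$ and a real $\rho>0$. Then*
$$d(x+h)\ge d(x)+\langle v,h\rangle-\frac{\|h\|^2}{2\rho}\quad\text{for all }h\in\mathcal H.\tag{4}$$

*Proof* The Lipschitz property gives $d(x+h)\ge d(x)+\rho-\|\rho v-h\|$. Apply (1). $\square$

In the opposite direction, a lower bound on second differences at one point forces the segment to continue past that point. Related phenomena are known in finite dimensions. The Riemannian distance from a point fails to be semiconvex at cut points [5, 8], and the distance from a closed subset of $\mathbb R^n$ is not twice differentiable at such points [10, Theorem 1.5(a)].

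**Proposition 2** *Let $p\in S$, let $v$ be a unit vector, let $t\in I(p,v)$ be positive, and put $x:=p+tv$. Suppose that there are reals $\sigma\ge0$ and $\delta>0$ with*
$$d(x+h)+d(x-h)\ge2d(x)-\sigma\|h\|^2\quad\text{whenever }\|h\|\le\delta.\tag{5}$$
*Then $I(p,v)$ contains a number larger than $t$.*

*Proof* By translation we may take $p=0$, so that $x=tv$ and $d(x)=t$. Choose $\varepsilon>0$ with $4t\varepsilon\le\delta$ and $2\varepsilon(1+t\sigma)\le1$. We claim that
$$2t\langle v,q\rangle\le(1-\varepsilon)\|q\|^2\quad\text{for all }q\in S.\tag{6}$$
If $\|q\|>4t$, the left side is at most $\|q\|^2/2$, and (6) holds because $\varepsilon\le1/2$.

If $\|q\|\le4t$, use (5) with $h:=\varepsilon q$. Bound $d(x+h)$ by the distance to $q$ and $d(x-h)$ by the distance to $0$, then apply (1) twice:
$$\begin{aligned}2t-\sigma\varepsilon^2\|q\|^2&\le\|tv-(1-\varepsilon)q\|+\|tv-\varepsilon q\|\\&\le2t-\langle v,q\rangle+\frac{(1-\varepsilon)^2+\varepsilon^2}{2t}\|q\|^2.\end{aligned}$$
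Hence $2t\langle v,q\rangle\le\big(1-2\varepsilon+2\varepsilon^2(1+t\sigma)\big)\|q\|^2\le(1-\varepsilon)\|q\|^2$, which proves the claim.

With $t':=t/(1-\varepsilon)>t$, inequality (6) says that $\|t'v-q\|^2\ge t'^2$ for all $q\in S$. Thus $t'\in I(0,v)$. $\square$

## 4 Semiconvexity of the Distance Function

Assertions (a), (b), (b′) and (c) below make up [11, Theorem 4]. The pointwise condition (d) is all that the converse needs.

**Theorem 1** *For a nonempty closed subset $S$ of a real Hilbert space and $r\in\,]0,+\infty]$, the five properties below are equivalent.*

- (a) *$S$ is $r$-prox-regular.*
- (b) *For each $s\in\,]0,r[$, the function $d$ is $(r-s)^{-1}$-semiconvex on every convex subset of $U_s(S)$.*
- (b′) *For each $s\in\,]0,r[$, the function $d$ is $(r-s)^{-1}$-semiconvex on every convex subset of $\operatorname{Tube}_s(S)$.*
- (c) *$d$ is locally semiconvex on $U_r(S)$.*
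- (d) *At each $x\in\operatorname{Tube}_r(S)$, inequality (5) holds for some $\sigma\ge0$ and $\delta>0$, which may depend on $x$.*

*Proof* (a) $\Rightarrow$ (b). Fix $s\in\,]0,r[$, a real $\rho\in\,]0,r-s]$, $\lambda\in\,]0,1[$ and $w\in\mathcal H$. Let $x\in U_s(S)$ have a nearest point $p$. If $x\in S$, then (4) is trivially true with $v:=0$. Otherwise put $v:=(x-p)/d(x)$. Since $0<d(x)\in I(p,v)$ and $d(x)+\rho<r$, property (3) gives $d(x+\rho v)=d(x)+\rho$, and (4) holds by Proposition 1.

Write (4) for $h=(1-\lambda)w$ and for $h=-\lambda w$, and add with weights $\lambda$ and $1-\lambda$. The terms in $v$ cancel, leaving
$$d(x)\le\lambda\,d\big(x+(1-\lambda)w\big)+(1-\lambda)\,d(x-\lambda w)+\frac{\lambda(1-\lambda)}{2\rho}\|w\|^2.$$
Both sides are continuous in $x$, so by Lemma 1 this holds throughout the open set $U_s(S)$. Let $\rho\uparrow r-s$, and take $x=\lambda y+(1-\lambda)z$ and $w=y-z$. We obtain
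$$d(\lambda y+(1-\lambda)z)\le\lambda d(y)+(1-\lambda)d(z)+\frac{\lambda(1-\lambda)}{2(r-s)}\|y-z\|^2\tag{7}$$
for all $y,z\in\mathcal H$ with $\lambda y+(1-\lambda)z\in U_s(S)$. This contains (b).

(b) $\Rightarrow$ (b′) is trivial, and (b) $\Rightarrow$ (c) holds because the open sets $U_s(S)$, $0<s<r$, cover $U_r(S)$. Each of (b′) and (c) makes $d$ semiconvex on a ball around any $x\in\operatorname{Tube}_r(S)$. Taking $y=x+h$, $z=x-h$ and $\lambda=1/2$ in (2) then gives (d).

(d) $\Rightarrow$ (a). If (3) fails, some $I(p,v)$ equals $[0,t]$ with $0<t<r$. Then $p+tv\in\operatorname{Tube}_r(S)$, and Proposition 2 contradicts the maximality of $t$. $\square$

**Remark 1** Completeness is used only in Lemma 1, and (a) $\Rightarrow$ (b) can fail without it. Let $X$ be an incomplete inner product space, let $e\notin X$ be a unit vector of its completion, and put $S:=\{x\in X:|\langle e,x\rangle|\ge1\}$. Then $d(x)=\max\{0,1-|\langle e,x\rangle|\}$. If $x\notin S$ had a nearest point $p$, the equality case of the Cauchy–Schwarz inequality would make $p-x$ a nonzero multiple of $e$, which is impossible. So $S$ satisfies (3) for every $r$, whereas (5) fails at $x=0$.

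We close with two consequences. The first is the covering property [11, Theorem 3], which was a step toward Theorem 1 in that paper.

**Corollary 1** *If $S$ is $r$-prox-regular and $0<s<r$, then every $y\notin S$ lies in a closed ball of radius $s$ that does not meet $S$.*

*Proof* If $d(y)>s$, center the ball at $y$. Otherwise choose $\rho\in\,]0,s[$ with $s<d(y)+\rho<r$. By Lemma 1 there is $x\notin S$ having a nearest point $p$, with $\|x-y\|<s-\rho$ and $s<d(x)+\rho<r$. For $c:=x+\rho(x-p)/d(x)$ we have $\|c-y\|<s$, and (3) gives $d(c)=d(x)+\rho>s$. Center the ball at $c$. $\square$

For the second, recall that $\xi$ is a *proximal subgradient* of $d$ at $x$ if $d(x+h)\ge d(x)+\langle\xi,h\rangle-C\|h\|^2$ for some real $C$ and all small $h$. The estimate below implies the inequality of [11, Theorem 5(b)], with a smaller constant and no restriction on the second point.

**Corollary 2** *If $S$ is $r$-prox-regular, $x\in U_r(S)$ and $\xi$ is a proximal subgradient of $d$ at $x$, then*
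$$\langle\xi,y-x\rangle\le d(y)-d(x)+\frac{\|y-x\|^2}{2(r-d(x))}\quad\text{for all }y\in\mathcal H.$$

*Proof* Let $d(x)<s<r$. For small $\lambda>0$ the point $x+\lambda(y-x)$ belongs to $U_s(S)$, so (7) with $z=x$ gives
$$\langle\xi,y-x\rangle-C\lambda\|y-x\|^2\le\frac{d(x+\lambda(y-x))-d(x)}{\lambda}\le d(y)-d(x)+\frac{\|y-x\|^2}{2(r-s)}.$$
Let $\lambda\downarrow0$ and then $s\downarrow d(x)$. $\square$

## References

1. Balashov, M.V.: Weak convexity of the distance function. J. Convex Anal. **20**, 93–106 (2013)
2. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. **303**, 517–527 (1987)
3. Clarke, F.H., Stern, R.J., Wolenski, P.R.: Proximal smoothness and the lower-$C^2$ property. J. Convex Anal. **2**, 117–144 (1995)
4. Colombo, G., Thibault, L.: Prox-regular sets and applications. In: Handbook of Nonconvex Analysis and Applications, pp. 99–182. Int. Press, Somerville (2010)
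5. Cordero-Erausquin, D., McCann, R.J., Schmuckenschläger, M.: A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. Invent. Math. **146**, 219–257 (2001)
6. Edelstein, M.: On nearest points of sets in uniformly convex Banach spaces. J. London Math. Soc. **43**, 375–377 (1968)
7. Federer, H.: Curvature measures. Trans. Amer. Math. Soc. **93**, 418–491 (1959)
8. Générau, F.: Laplacian of the distance function on the cut locus on a Riemannian manifold. arXiv:1911.07479
9. Kapovitch, V., Lytchak, A.: Remarks on manifolds with two sided curvature bounds. arXiv:2101.03050
10. Kolasiński, S., Santilli, M.: Regularity of the distance function from arbitrary closed sets. Math. Ann., doi:10.1007/s00208-022-02407-7; arXiv:2106.15955
11. Nacry, F., Thibault, L.: Distance function associated to a prox-regular set. Set-Valued Var. Anal. **30**, 731–750 (2022)
12. Poliquin, R.A., Rockafellar, R.T., Thibault, L.: Local differentiability of distance functions. Trans. Amer. Math. Soc. **352**, 5231–5249 (2000)
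13. Stechkin, S.B.: Approximation properties of sets in normed linear spaces (Russian). Rev. Math. Pures Appl. **8**, 5–18 (1963)
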